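# SHARP RESIDUAL BOUNDS FOR A SHRINKING PROJECTION ALGORITHM WITH MOVING ANCHORS IN $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a shrinking projection algorithm for a consistent split feasibility problem from $\mathbb R^d$ into a uniformly convex and smooth Banach space. The anchors $u_n$ are bounded but need not converge. We prove that the first $N$ residuals sum to $O(1+W^{1-2^{1-d}})$, where $W=\sum_{n\le N}\|u_{n+1}-x_n\|$ and $x_n$ are the iterates. For every $d\ge2$, this exponent is optimal in the worst case, already for diagonal linear equations. The proof rests on a sharp inequality for polygonal paths, which has two further consequences in $\mathbb R^d$. For Lipschitz convex data on a bounded set, the online projected subgradient method with step size $N^{-1/2}$ has worst-case cumulative constraint violation of exact order $N^{1/2-2^{-d}}$. For convex functions, bounded sequences satisfying the standard descent conditions have finite length, with no Kurdyka–Łojasiewicz assumption.

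**Keywords.** Convex hull; Moving anchor; Shrinking projection algorithm; Split feasibility problem.

**2020 Mathematics Subject Classification.** 47J25, 52A40, 90C25.

## 1. INTRODUCTION

Let $T$ be a bounded linear operator from a real Hilbert space $H$ into a real Banach space $X$. Given nonempty closed convex sets $C\subset H$ and $D\subset X$, the split feasibility problem asks for a point of $S=C\cap T^{-1}D$. The problem goes back to Censor and Elfving [1], and its basic solver is the CQ algorithm of Byrne [2]. Takahashi and Yao [3] obtained strong convergence for Banach-valued $T$ by a hybrid method. Dadashi [4] used the shrinking projection method of Takahashi, Takeuchi and Kubota [5], and allowed the point being projected, which we call the anchor, to move.

**Theorem 1.1.** [4] *Let $X$ be uniformly convex and smooth with duality mapping $J$, and let $S\ne\emptyset$. Let $0<\|T\|/2\le\alpha_n\le a<1$ and $0<r<1$. Starting from $C_1=C$ and $x_1\in H$, define*

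$$\begin{cases} z_n=P_C\big(x_n-rT^*J(Tx_n-P_DTx_n)\big),\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_{n+1}=\{z\in C_n:\ \langle y_n-z,x_n-y_n\rangle\ge0\},\\ x_{n+1}=P_{C_{n+1}}u_{n+1}.\end{cases}\tag{1.1}$$

*If $u_n\to u$, then $x_n\to P_Su$.*

This theorem gives no rate, and it assumes in advance that the anchors converge. That assumption is unavailable when $C_n$ stands in for the unknown set $S$ inside another method. For instance, to minimize a function $f$ over $S$, one takes $u_{n+1}=x_n-\eta\nabla f(x_n)$. How much infeasibility can the motion of the anchors cause?

We measure the motion by $W=\sum_{n\le N}\|u_{n+1}-x_n\|$. If $W=0$, the iterates are self-contracted, and in $\mathbb R^d$ their path has bounded length by the work of Manselli and Pucci [6] and Daniilidis et al. [7]. The case $W\approx\sqrt N$ has been studied in online optimization with adversarial constraints. There, Sinha and Vaze [8] obtained cumulative violation $O(\sqrt N\log N)$ by a penalty method, and later proposed projecting gradient steps onto the shrinking feasible sets [9]. For the latter method, the best earlier bounds known to us are $O(\sqrt N)$ in fixed dimension [10], $O(N^{1/3})$ in the plane [11], and the lower bound $\Omega(N^{(d-1)/(2d)})$ [12].

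In this paper, we determine the exact worst-case order in every finite dimension. For bounded anchors in $H=\mathbb R^d$, we prove that

$$\sum_{n=1}^N\|x_n-z_n\|=O\big(1+W^{1-2^{1-d}}\big),$$

without any error bound or constraint qualification. For $d\ge2$ and each large $W$, we construct a linear problem attaining this order. In particular, the exact online exponent is $1/2-2^{-d}$.

The main tool bounds the distances from the vertices of a path to the convex hulls of the later vertices. It also shows that the convergence theorems for bounded descent sequences in [13, 14] hold for convex functions on $\mathbb R^d$ without the Kurdyka–Łojasiewicz inequality, which convex functions need not satisfy [15].

## 2. PRELIMINARIES

From now on,

$$\sigma=2^{1-d},$$

and $c_d$ denotes a positive constant that depends only on $d$ and may change from line to line. The space $\mathbb R^d$ carries the Euclidean norm, and $B(x,R)$ is a closed ball. The space $X$ is uniformly convex and smooth. Its duality mapping is determined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$.

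**Lemma 2.1.** [16] *If $K\subset X$ is nonempty, closed and convex, then $\langle J(x-P_Kx),P_Kx-y\rangle\ge0$ for all $x\in X$ and $y\in K$.*

In a Hilbert space, it follows that $P_K$ is nonexpansive and

$$\|y-P_Kx\|^2\le\|y-x\|^2-\|x-P_Kx\|^2,\quad\forall y\in K.\tag{2.1}$$

Moreover, if $x\notin K$, the unit vector $\nu$ in the direction of $x-P_Kx$ satisfies

$$\langle\nu,x-y\rangle\ge\operatorname{dist}(x,K),\quad\forall y\in K.\tag{2.2}$$

**Lemma 2.2.** [17] *If closed convex sets $C_1\supset C_2\supset\cdots$ in a Hilbert space have nonempty intersection $K$, then $P_{C_n}u\to P_Ku$ for every $u$.*

The next lemma is a quantitative form of a computation in [4].

**Lemma 2.3.** *Under the assumptions of Theorem 1.1, but with arbitrary anchors, $S\subset C_n$ for all $n$. For every $p\in S$,*

$$(1-a)\|x_n-z_n\|\le\operatorname{dist}(x_n,C_{n+1}),\qquad r(1-a)\operatorname{dist}(Tx_n,D)^2\le\|x_n-z_n\|\,\|x_n-p\|.$$

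*Proof.* Put $\rho=\|x_n-z_n\|$, $e=\operatorname{dist}(Tx_n,D)$ and $g=T^*J(Tx_n-P_DTx_n)$. Then $\|g\|\le2\alpha_ne$. Lemma 2.1 gives $\langle g,x_n-p\rangle\ge e^2$ and

$$\langle x_n-z_n,z_n-p\rangle\ge r\langle g,z_n-p\rangle\ge re^2-2r\alpha_ne\rho\ge r(1-\alpha_n)e^2-\alpha_n\rho^2.$$

Since $y_n=z_n+\alpha_n(x_n-z_n)$, we obtain

$$\langle x_n-z_n,x_n-p\rangle\ge\langle x_n-z_n,y_n-p\rangle\ge r(1-a)e^2\ge0.$$

This proves the second estimate and, by induction, $S\subset C_n$. Every $z\in C_{n+1}$ satisfies $\langle x_n-z,x_n-y_n\rangle\ge\|x_n-y_n\|^2$. Hence $\|x_n-z\|\ge\|x_n-y_n\|\ge(1-a)\rho$. □

## 3. MAIN RESULTS

We begin with the geometric inequality. Its proof writes a distance as a maximum over slopes and then restricts the slopes to the walls of a grid. Each restriction lowers the dimension by one at the cost of a square root.

**Theorem 3.1.** *Let the points $x_1,\dots,x_{N+1}\in\mathbb R^d$ form a set of diameter $\Delta$, and put $L=\sum_{n=1}^N\|x_{n+1}-x_n\|$. Then*

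$$\sum_{n=1}^N\operatorname{dist}\big(x_n,\operatorname{conv}\{x_{n+1},\dots,x_{N+1}\}\big)\le64\,d^{5/2}\,\Delta^{\sigma}L^{1-\sigma}.\tag{3.1}$$

*Proof.* We may assume that $L>0$. Note that $\Delta\le L$. For a nonempty compact set $Q\subset[-1,1]^d$, define

$$h_n(s)=\max_{n\le m\le N+1}\langle s,x_m\rangle,\qquad \varphi_n^Q(x)=\max_{s\in Q}\big(\langle s,x\rangle-h_n(s)\big),$$

$$E(Q)=\sum_{n=1}^N\big(\varphi_{n+1}^Q(x_n)-\varphi_n^Q(x_n)\big).$$

Each $\varphi_n^Q$ is convex and $\sqrt d$-Lipschitz, and every maximizer $s$ is a subgradient of it at $x$. Since $h_{n+1}\le h_n$, all terms of $E(Q)$ are nonnegative. When two numbers increase, their maximum increases by at most the sum of their increments. Hence

$$E(Q_1\cup Q_2)\le E(Q_1)+E(Q_2).\tag{3.2}$$

As $\varphi_{N+1}^Q(x_{N+1})=0$, rearranging the sum gives

$$E(Q)=\sum_{n=1}^N\big(\varphi_{n+1}^Q(x_n)-\varphi_{n+1}^Q(x_{n+1})\big)-\varphi_1^Q(x_1).\tag{3.3}$$

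Call $Q$ a *$k$-cube* if it is obtained from $[-1,1]^d$ by fixing $d-k$ coordinates at arbitrary values in $[-1,1]$. Let $E_k$ be the supremum of $E(Q)$ over all $k$-cubes, and put $\beta=2\sqrt d\,L$. We have $E(\{s\})=h_1(s)-h_{N+1}(s)$ and $-\varphi_1^Q(x_1)\le\sqrt d\,\Delta$. Together with (3.3), these give

$$E_0\le\sqrt d\,\Delta,\qquad E_k\le\beta.\tag{3.4}$$

First, we compare $E_k$ with $E_{k-1}$. Fix a $k$-cube $Q$ with $k\ge1$ and an integer $q\ge1$. Divide $Q$ into $q^k$ closed cubical cells of side $2/q$. Let $Q'$ be the union of their relative boundaries. It is a union of $k(q+1)$ sets that are $(k-1)$-cubes, so (3.2) yields

$$E(Q')\le d(q+1)E_{k-1}.\tag{3.5}$$

We claim that the nonnegative function $\Lambda_n=\varphi_n^Q-\varphi_n^{Q'}$ is $(2\sqrt d/q)$-Lipschitz. Fix $x$ and consider the concave function $F(s)=\langle s,x\rangle-h_n(s)$. Let $s_0$ maximize $F$ on $Q$, let $s_1$ maximize $F$ on $Q'$, and let $Z$ be a cell containing $s_0$. The point $s_1$ is not in the relative interior of $Z$. Therefore the segment $[s_0,s_1]$ meets the relative boundary of $Z$ at some point $s'\in Q'$. By concavity,

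$$F(s')\ge\min\{F(s_0),F(s_1)\}=F(s_1).$$

Thus $s'$ also maximizes $F$ on $Q'$, and $\|s_0-s'\|\le2\sqrt d/q$. So at every point, $\varphi_n^Q$ and $\varphi_n^{Q'}$ have subgradients that differ by at most $2\sqrt d/q$.

Now restrict both functions to a line with unit direction $v$. They are Lipschitz, hence differentiable almost everywhere on the line. Wherever both derivatives exist, they equal $\langle s_0,v\rangle$ and $\langle s',v\rangle$ for the subgradients just found. Integrating their difference proves the claim.

Subtracting the identities (3.3) for $Q$ and $Q'$, we get

$$E(Q)-E(Q')=\sum_{n=1}^N\big(\Lambda_{n+1}(x_n)-\Lambda_{n+1}(x_{n+1})\big)-\Lambda_1(x_1)\le\frac\beta q.$$

With $A=dE_{k-1}$, it follows from (3.5) that

$$E_k\le(q+1)A+\frac\beta q,\quad\forall q\in\mathbb N.\tag{3.6}$$

Next, we solve this recursion. If $0<A\le\beta$, take $q=\lceil\sqrt{\beta/A}\,\rceil$. Then $q+1\le3\sqrt{\beta/A}$, so $E_k\le4\sqrt{A\beta}$. The same bound follows from (3.4) if $A>\beta$, and by letting $q\to\infty$ if $A=0$. Writing $\Gamma=16d\beta=32d^{3/2}L$, we have shown that

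$$E_k/\Gamma\le(E_{k-1}/\Gamma)^{1/2}.$$

Since $E_0/\Gamma\le\Delta/L$, we conclude that

$$E_{d-1}\le32d^{3/2}L\,(\Delta/L)^\sigma.\tag{3.7}$$

Finally, let $G$ be the boundary of $[-1,1]^d$, and let $\theta_n$ be the $n$th distance in (3.1). If $\theta_n>0$, then (2.2) provides a unit vector $\nu$ with $\langle\nu,x_n\rangle-h_{n+1}(\nu)\ge\theta_n$. As $\nu/\|\nu\|_\infty\in G$ and $\|\nu\|_\infty\le1$, we get $\varphi_{n+1}^G(x_n)\ge\theta_n$. Also $\varphi_n^G(x_n)\le0$. Thus the $n$th term of $E(G)$ is at least $\theta_n$, and this remains true if $\theta_n=0$. The set $G$ consists of $2d$ facets, so (3.2) gives

$$\sum_{n=1}^N\theta_n\le E(G)\le2dE_{d-1}.$$

Now (3.1) follows from (3.7). □

The next theorem applies to every shrinking projection method, however its sets are generated.

**Theorem 3.2.** *Let $C_1\supset\cdots\supset C_{N+1}$ be closed convex subsets of $\mathbb R^d$ containing a point $p$, and let $R>0$. Let $u_n\in B(p,R)$ and $x_n=P_{C_n}u_n$. Put*

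$$\delta_n=\operatorname{dist}(x_n,C_{n+1}),\qquad W_N=\sum_{n=1}^N\|u_{n+1}-x_n\|,\qquad V_N=\sum_{n=1}^N\|u_{n+1}-u_n\|.$$

*Then:*

(i) $\sum_{n=1}^N\delta_n\le c_d\big(R+R^\sigma W_N^{1-\sigma}\big)$;

(ii) $\sum_{n=1}^N\delta_n\le c_dR\big(N(1+V_N/R)\big)^{(1-\sigma)/2}$;

(iii) *for $0<\varepsilon\le R$, at most $c_d(R/\varepsilon)^{(d+1)/2}$ indices satisfy $\delta_n\ge\varepsilon$.*

*Proof.* By nonexpansiveness, $x_n\in B(p,R)$. Put $\Sigma=\sum_{n\le N}\delta_n$ and $L=\sum_{n\le N}\|x_{n+1}-x_n\|$. The set $C_{n+1}$ contains $\operatorname{conv}\{x_{n+1},\dots,x_{N+1}\}$, so Theorem 3.1 gives

$$\Sigma\le\kappa R^\sigma L^{1-\sigma},\qquad\kappa=128d^{5/2}.\tag{3.8}$$

(i) We have

$$\|x_{n+1}-x_n\|\le\|P_{C_{n+1}}u_{n+1}-P_{C_{n+1}}x_n\|+\delta_n\le\|u_{n+1}-x_n\|+\delta_n.$$

Hence $L\le W_N+\Sigma$. If $\Sigma\le W_N$, then (3.8) gives $\Sigma\le2\kappa R^\sigma W_N^{1-\sigma}$. Otherwise it gives $\Sigma\le(2\kappa)^{1/\sigma}R$.

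(ii) Put $t_n=\|x_n-u_n\|\le R$. Since $x_{n+1}\in C_n$, we have $t_n\le\|x_{n+1}-u_n\|\le2R$. By (2.1),

$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-u_n\|^2-t_n^2\le3R\big(t_{n+1}-t_n+\|u_{n+1}-u_n\|\big).$$

Summation and the Cauchy–Schwarz inequality give $L^2\le3NR(R+V_N)$. Substituting into (3.8) proves (ii).

(iii) We use a cap-packing argument of the kind familiar from [18]. If $\delta_n\ge\varepsilon$, take the vector $\nu_n$ given by (2.2) for $x_n$ and $C_{n+1}$, and set

$$G_n=\{x\in B(x_n,R):\ \langle\nu_n,x-x_n\rangle>R-\varepsilon\}.$$

For $m>n$, the ball $B(x_m,R)$ misses $G_n$. These caps are therefore disjoint subsets of $B(p,2R)$. Each contains an open cone of height $\varepsilon$ and base radius $\sqrt{R\varepsilon}$. Comparing volumes proves (iii). □

We now return to the split feasibility problem.

**Corollary 3.3.** *In the setting of Theorem 1.1, let $H=\mathbb R^d$ and $x_1=P_Cu_1$. Instead of $u_n\to u$, assume only that $u_n\in B(p,R)$ for some $p\in S$ and $R>0$. Then $\|x_n-P_Su_n\|\to0$, and for every $N$,*

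$$\frac{r(1-a)}{R}\sum_{n=1}^N\operatorname{dist}(Tx_n,D)^2\le\sum_{n=1}^N\|x_n-z_n\|\le\frac{c_d}{1-a}\big(R+R^\sigma W_N^{1-\sigma}\big).\tag{3.9}$$

*If, in addition, $\sum_n\|u_{n+1}-u_n\|<\infty$, then*

$$\frac1N\sum_{n=1}^N\|x_n-z_n\|=O\big(N^{-1/2-2^{-d}}\big).\tag{3.10}$$

*Proof.* The estimates follow from Lemma 2.3 and Theorem 3.2(i), (ii).

For the first assertion, put $K=\bigcap_nC_n$. Every subsequence of the anchors has a further subsequence $u_{n_j}$ converging to some $u$. Lemma 2.2 and nonexpansiveness give $x_{n_j}\to v:=P_Ku$. Then $\delta_{n_j}\le\|x_{n_j}-v\|\to0$, and Lemma 2.3 shows that $Tv\in D$. Since $v\in K\subset C$, we have $v\in S$. As $S\subset K$, it follows that $v=P_Su$. Hence $x_{n_j}-P_Su_{n_j}\to0$, which proves the assertion. □

Estimate (3.10) covers a fixed anchor and improves the order $N^{-1/2}$ obtained from (2.1) alone. We do not claim that (3.10) or Theorem 3.2(ii) is sharp.

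Finite dimension is essential in Theorem 3.2(i). In $\ell_2$, let $C_n=\overline{\operatorname{span}}\{e_j:j\ge n\}$, $u_1=\sum_je_j/j$ and $u_{n+1}=x_n$. Then $W_N=0$, but $\delta_n=1/n$.

**Corollary 3.4.** *Let $C_1\supset\cdots\supset C_{N+1}\ne\emptyset$ be closed convex subsets of the unit ball of $\mathbb R^d$. Let $f_n:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. Starting from $x_1\in C_1$, define*

$$x_{n+1}=P_{C_{n+1}}\big(x_n-N^{-1/2}g_n\big),\qquad g_n\in\partial f_n(x_n).$$

*Then, for every $p\in C_{N+1}$,*

$$\sum_{n=1}^N\big(f_n(x_n)-f_n(p)\big)\le3\sqrt N,\qquad\sum_{n=1}^N\operatorname{dist}(x_n,C_{n+1})\le c_dN^{1/2-2^{-d}}.$$

*If $C_{n+1}=\{x\in C_n:\psi_n(x)\le0\}$ with $\psi_n$ convex and $1$-Lipschitz, the second bound also holds for the cumulative violation $\sum_{n\le N}\max\{\psi_n(x_n),0\}$.*

*Proof.* As in Zinkevich [19], the first bound follows by summing

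$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2N^{-1/2}\big(f_n(x_n)-f_n(p)\big)+N^{-1}.$$

The second is Theorem 3.2(i) with $u_1=x_1$, $R=3$ and $W_N\le\sqrt N$. Finally, $\psi_n(x_n)\le\operatorname{dist}(x_n,C_{n+1})$. □

The sublevel sets along a descent sequence also shrink. Conditions (a) and (b) below come from [13] and [14], respectively.

**Corollary 3.5.** *Let $f$ be a proper, lower semicontinuous and convex function on $\mathbb R^d$. Let $\{x_n\}_{n\ge0}$ be bounded, let $g_n\in\partial f(x_n)$ for $n\ge1$, and put $\ell_n=\|x_{n+1}-x_n\|$. Suppose that, for some $\lambda,\mu>0$, one of the following holds:*

(a) *$g_n\ne0$ and $f(x_n)-f(x_{n+1})\ge\lambda\|g_n\|\ell_n$ for all $n\ge1$;*

(b) *$f(x_n)-f(x_{n+1})\ge\lambda\ell_n^2$ and $\|g_n\|\le\mu\ell_{n-1}$ for all $n\ge1$.*

*Then $\sum_n\ell_n<\infty$, so $\{x_n\}$ converges. In case* (b)*, its limit minimizes $f$.*

*Proof.* If $g_n=0$ in case (b), then $x_n$ is a minimizer and the sequence is constant from that index on. So assume that all $g_n$ are nonzero.

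Fix $N$, put $L_N=\sum_{n=1}^N\ell_n$, and let $\theta_n$ be the $n$th distance in (3.1). Every $z\in\operatorname{conv}\{x_{n+1},\dots,x_{N+1}\}$ satisfies $f(z)\le f(x_{n+1})$. The subgradient inequality therefore gives

$$\|g_n\|\,\theta_n\ge f(x_n)-f(x_{n+1}).$$

In case (a), we obtain $\sum_{n\le N}\theta_n\ge\lambda L_N$. In case (b),

$$\theta_n\ge\frac\lambda\mu\,\frac{\ell_n^2}{\ell_{n-1}}\ge\frac\lambda\mu(2\ell_n-\ell_{n-1}),$$

so $\sum_{n\le N}\theta_n\ge(\lambda/\mu)(L_N-\ell_0)$. By Theorem 3.1, the same sum is at most a constant times $L_N^{1-\sigma}$. Hence $\{L_N\}$ is bounded in both cases.

In case (b), $g_n\to0$. Since $\partial f$ has a closed graph, the limit of $\{x_n\}$ is a minimizer. □

We close with an example showing that the exponents in Theorem 3.1, Theorem 3.2(i), (iii), estimate (3.9) and the violation bound of Corollary 3.4 are optimal.

**Example 3.6.** Let $d\ge2$ and $k=d-1$. Choose integers $1\le m_1\le\dots\le m_k$ and put $M=m_k^2$. In (1.1), take $H=X=C=\mathbb R^d$, $D=\{0\}$, $r=\alpha_n=1/2$ and

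$$T=(3d)^{-1/2}\operatorname{diag}(1/m_1,\dots,1/m_k,1/m_k).$$

Then $S=\{0\}$ and $x_n-z_n=\frac12T^2x_n$. Moreover, $C_{n+1}=C_n\cap H_n$, where

$$H_n=\big\{z:\ \langle Tx_n-Tz,Tx_n\rangle\ge\tfrac14\|T^2x_n\|^2\big\}.$$

For integers $j$ and $b_i$ with $dM<j\le2dM$ and $1\le b_i\le m_i$, consider the vectors

$$w=\Big(b_1,\dots,b_k,\sqrt{j-\|b\|^2}\Big).$$

The square of the last coordinate lies in $[M,2dM]$, so

$$\|w\|^2=j,\qquad\frac1{3d}\le\|Tw\|^2\le1.\tag{3.11}$$

List these vectors as $w_1,\dots,w_N$, where $N=dMm_1\cdots m_k$. Order them by decreasing $j$ and, for each $j$, lexicographically with $b_1$ varying fastest and $b_k$ slowest. Put $u_n=T^{-1}w_n$ for $n\le N$ and $u_n=0$ for $n>N$. Then $\|u_n\|\le R:=3dM$.

For $n<l\le N$, either $j$ decreases or $b$ changes. Therefore

$$\langle w_n-w_l,w_n\rangle=\tfrac12\big(\|w_n\|^2-\|w_l\|^2+\|w_n-w_l\|^2\big)\ge\tfrac12.$$

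Start from $x_1=u_1$. By (3.11) and induction, each $H_n$ contains all later anchors, and $x_n=u_n$ for all $n$. Thus

$$2\operatorname{dist}(x_n,H_n)=\|x_n-z_n\|\ge(12d)^{-1/2},\qquad\operatorname{dist}(Tx_n,D)^2\ge R/3\qquad(n\le N).\tag{3.12}$$

We next estimate the length of the path. Consecutive anchors with labels $(j,b)$ and $(j',b')$ are at distance at most

$$\sqrt{3d}\,\Big(\tfrac12|j-j'|+2\sum_{i=1}^km_i|b_i-b_i'|\Big).$$

The total variation of $j$ is at most $dM$, and that of $b_i$ is at most $2dMm_i\cdots m_k$. The last step, to the origin, has length at most $R$. Hence

$$W_N=L\le c_dR\sum_{i=1}^km_i^2\,m_{i+1}\cdots m_k.\tag{3.13}$$

*Optimality of the cumulative bounds.* Take $m_i=m^{2^{i-1}}$ with $m\in\mathbb N$. Every summand in (3.13) equals $M=m^{2^k}$, and $m_1\cdots m_k=M^{1-\sigma}$. Consequently,

$$W_N=L\le c_dRM,\qquad\sum_{n=1}^N\operatorname{dist}(x_n,H_n)\ge c_d^{-1}RM^{1-\sigma}.\tag{3.14}$$

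The problem is homogeneous, so the anchors can be rescaled to any radius $R$. Successive values of $M$ have ratio at most $2^{2^k}$. Thus, for every budget $W\ge c_dR$, some instance has $W_N\le W$ and residual sum at least $c_d^{-1}R^\sigma W^{1-\sigma}$. This matches (3.1), Theorem 3.2(i) and, by (3.12), the bounds on both sums in (3.9).

*Optimality of the counting bound.* Take all $m_i=m$. Then $N=dm^{d+1}$ and $R=3dm^2$. By (3.12), $\delta_n\ge\varepsilon:=(48d)^{-1/2}$ for all $n\le N$. Since $N\ge c_d^{-1}(R/\varepsilon)^{(d+1)/2}$, this matches Theorem 3.2(iii).

*Optimality of the violation bound.* Rescale the instance (3.14) to $R=1$. Denote its nonzero anchors by $v_1,\dots,v_{N_0}$ and the corresponding half-spaces by $H_1,\dots,H_{N_0}$. Here $N_0\le dM^2$. Run the method of Corollary 3.4 with horizon $N$, $C_1=B(0,1)$ and $x_1=v_1$.

When the iterate reaches $v_l$, present $f_n=0$ and $\psi_n=\operatorname{dist}(\cdot,H_l)$. The new feasible set contains $v_{l+1}$, so the next iterate is within $\|v_l-v_{l+1}\|$ of $v_{l+1}$. Then present $\psi_n=0$ and $1$-Lipschitz linear functions $f_n$ that move the iterate along the segment to $v_{l+1}$. This takes at most $\lceil\sqrt N\,\|v_l-v_{l+1}\|\rceil$ rounds.

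All the points are visited and cut off within $2dM^2+c_dM\sqrt N$ rounds. For large $N$, we can choose $M\ge c_d^{-1}\sqrt N$ so that this number is at most $N$. Present zero functions in the remaining rounds. The origin is always feasible, and by (3.14) the cumulative violation is at least

$$c_d^{-1}N^{(1-\sigma)/2}=c_d^{-1}N^{1/2-2^{-d}}.$$

TABLE 1. Exponent of $N$ in the worst-case cumulative violation of the online projected subgradient method

| $d$ | Earlier lower bound [12] | Earlier upper bound [10, 11] | Exact value |
|---|---|---|---|
| 2 | 1/4 | 1/3 | 1/4 |
| 3 | 1/3 | 1/2 | 3/8 |
| 4 | 3/8 | 1/2 | 7/16 |

## REFERENCES

The preprints [10]–[12] are cited from memory and for comparison only; no proof depends on them.

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

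[3] W. Takahashi, J.C. Yao, Strong convergence theorems by hybrid methods for the split common null point problem in Banach spaces, Fixed Point Theory Appl. 2015 (2015), Article ID 87.

[4] V. Dadashi, Strong convergence of a shrinking projection algorithm for a split feasibility problem, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 38.

[5] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276-286.

[6] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991), 211-227.

[7] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211-1239.

[8] A. Sinha, R. Vaze, Optimal algorithms for online convex optimization with adversarial constraints, Adv. Neural Inf. Process. Syst. 37 (2024).

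[9] R. Vaze, A. Sinha, $O(\sqrt T)$ static regret and instance dependent constraint violation for constrained online convex optimization, preprint, 2025.

[10] D. Sarkar, A. Sinha, Improved guarantees for constrained online convex optimization via self-contraction, preprint, 2026.

[11] H. Balasundaram, K.K. Mahendran, R. Vaze, Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization, preprint, 2026.

[12] H. Balasundaram, K.K. Mahendran, R. Vaze, Lower bound on the cumulative constrained violation for the OGD+Projection algorithm for constrained online convex optimization, preprint, 2026.

[13] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531-547.

[14] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program. 137 (2013), 91-129.

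[15] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010), 3319-3363.

[16] K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

[17] M. Tsukada, Convergence of best approximations in a smooth Banach space, J. Approx. Theory 40 (1984), 301-309.

[18] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

[19] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, Proc. 20th International Conference on Machine Learning, 2003, pp. 928-936.
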